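# Representation, Topology and Stability of Admissible Order Relations in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the preorders on the nonempty compact subsets of a normed space of dimension at least two that have the following properties. They extend the order of a closed convex pointed solid cone, respect Minkowski sums, positive multiples and Hausdorff limits, prefer a set to its subsets, and need at most $n$ points to dominate $n$ points. Each such relation is given by $B\subseteq A+Z$, where $Z$ ranges over a unique closed hereditary cone of compact sets. For the Pareto cone, the relations that are also independent of the units and the numbering of the criteria form a single family with parameter $\lambda\in[1,\infty]$. Its endpoints are the Minkowski difference order and the lower set relation. The first is the only member whose weak solutions fail to be upper stable under Hausdorff perturbations, and its interval topology allows only translations. The second is the only member that is not antisymmetric. Every other member is a partial order whose interval topology is the Hausdorff topology. For general cones we characterize the stable relations in the class and, in finite dimensions, determine the interval topologies of all its partial orders.

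**Keywords** Set relation · Minkowski difference · Interval topology · Painlevé–Kuratowski convergence · Stability · Scalarization

**Mathematics Subject Classification** 49J53 · 90C31 · 06F20

## 1 Introduction

The stability of a set optimization problem depends on the relation by which its values are compared. Many relations have been proposed (see [1–5]), and the convergence of solution sets has been examined for one relation at a time (see [6–8]). In vector optimization there is no such difficulty, since the preorders compatible with the linear structure are exactly those given by convex cones.

Geoffroy [9] proposed to derive the convergence of sets from the order itself. He used the open intervals of a strict lower set relation to topologize the lower bounded sets, and this approach was continued in [10, 11]. The lower set relation is not antisymmetric, and the resulting topology does not separate $A$ from $A+K$, where $K$ is the ordering cone.

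Karaman et al. [5] obtained a partial order on bounded sets from the Minkowski difference. Karuna and Lalitha [12] combined it with Geoffroy's construction and studied convergence, scalarization and continuity of solutions without convexity assumptions. Their topology, however, is very fine. We show in Proposition 1 that a small neighborhood of a bounded set contains only its translates. This leads to the question of which set relations are available at all, and whether any of them is both antisymmetric and stable when the values change shape.

The known structural results start from a given relation or family of scalar functions. They describe the associated lattices [13], scalar representations [14] and decision procedures [15]. Axioms for comparing sets have been studied in decision theory [16–18], mainly for complete preferences, and the support function representations in [18] do not distinguish a set from its convex hull. We know of no classification that covers both the lower set relation and the Minkowski difference order.

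Our main result, Theorem 1, gives one for compact sets in normed spaces of dimension at least two. We call a preorder *admissible* if it has five elementary properties shared by these two relations (Definition 1). We prove that an admissible relation is determined by the sets that $\{0\}$ dominates:
$$A\preceq B\iff B\subseteq A+Z\ \text{ for some } Z \text{ with } \{0\}\preceq Z.$$
For $K=\mathbb R^d_+$ with $d\geqslant 2$, invariance under rescaling and renumbering the criteria leaves only the relations
$$B\subseteq A+\prod_{i=1}^d[k_i,\lambda k_i]\quad\text{for some }k\in K,$$
with $1\leqslant\lambda<\infty$, together with the lower set relation, which corresponds to $\lambda=\infty$. The value $\lambda=1$ gives the Minkowski difference order. Antisymmetry and stability hold together exactly for $1<\lambda<\infty$, so the two classical relations are the two exceptional members of this family.

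Section 2 introduces admissible relations and interval topologies. The representation theorem is proved in Sect. 3. In Sect. 4 we characterize the stable admissible relations, construct stable partial orders, and classify the interval topologies of admissible partial orders in finite dimensions. Section 5 treats convergence and continuity of solution sets, and Sect. 6 concludes the paper.

## 2 Preliminaries

Let $Y$ be a real normed space with $\dim Y\geqslant2$ and closed unit ball $\mathbb B$. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$ and $c>0$ such that
$$c\|y\|e-y\in K\quad\text{for all }y\in Y. \tag{1}$$
Let $\Lambda$ be the set of continuous linear functionals $\ell$ that are nonnegative on $K$ and satisfy $\ell(e)=1$. Then $\|\ell\|\leqslant c$ for $\ell\in\Lambda$, and $y\in K$ if and only if $\ell(y)\geqslant0$ for all $\ell\in\Lambda$. The cone is *normal* if there is $\nu$ with $\|k\|\leqslant\nu\|k+k'\|$ for all $k,k'\in K$. This always holds in finite dimensions.

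We write $\mathcal C$ for the family of nonempty compact subsets of $Y$, and $\mathcal{LB}$ for the family of nonempty sets contained in a translate of $K$. By (1), nonempty bounded sets belong to $\mathcal{LB}$. The Hausdorff distance is denoted by $h$, and limits in $\mathcal C$ refer to it. The nonempty compact subsets of a fixed compact set form an $h$-compact family. Throughout, $B-A:=\{b-a:b\in B,\ a\in A\}$, and $|A|$ is the cardinality of $A$.

The Minkowski difference order [5] and the lower set relation [1] can be written as
$$A\preceq^mB\iff B\subseteq A+k\ \text{ for some }k\in K,\qquad\quad A\preceq^lB\iff B\subseteq A+K.$$

**Definition 1** A preorder $\preceq$ on $\mathcal C$ is *admissible* if the following conditions hold:

- (A1) $\{a\}\preceq\{b\}$ if and only if $b-a\in K$;
- (A2) $A\preceq B$ implies $tA+C\preceq tB+C$ for all $t>0$ and $C\in\mathcal C$;
- (A3) $A_n\preceq B_n$, $A_n\to A$ and $B_n\to B$ imply $A\preceq B$;
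- (A4) $B\subseteq A$ implies $A\preceq B$;
- (A5) if $A\preceq B$ and $B$ is finite, then $A'\preceq B$ for some $A'\subseteq A$ with $|A'|\leqslant|B|$.

***Remark* 1** Condition (A2) is the usual compatibility with the algebraic operations [5, 13]. For partial orders, (A3) is necessary for lower convergence of minimal sets (Remark 5). Condition (A4) is the preference for flexibility of Kreps [16]. Condition (A5) says that $n$ outcomes suffice to dominate $n$ outcomes. It only counts points, and no matching between $A'$ and $B$ is assumed.

**Definition 2** A family $\mathcal Z\subseteq\mathcal C$ is a *gain cone* if the union of its members is $K$ and it is closed under sums, positive multiples, limits and passage to nonempty compact subsets. We then write
$$A\preceq_{\mathcal Z}B\iff B\subseteq A+Z\ \text{ for some }Z\in\mathcal Z.$$

The singletons of $K$ give $\preceq^m$, and the family of all nonempty compact subsets of $K$ gives $\preceq^l$. Inclusions between relations below refer to their graphs.

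**Lemma 1** *The following assertions hold:*

(i) *If $\mathcal Z$ is a gain cone, then $\preceq_{\mathcal Z}$ is admissible and $\mathcal Z=\{Z:\{0\}\preceq_{\mathcal Z}Z\}$.*

(ii) *If $\preceq$ is admissible, then $\mathcal Z:=\{Z:\{0\}\preceq Z\}$ is a gain cone and ${\preceq^m}\subseteq{\preceq_{\mathcal Z}}\subseteq{\preceq}\subseteq{\preceq^l}$.*

(iii) *A gain cone that contains $Z$ contains every nonempty compact subset of $\overline{\operatorname{co}}\,Z$.*

*Proof* (i) Only (A3) needs an argument. Let $B_n\subseteq A_n+Z_n$ with $Z_n\in\mathcal Z$, $A_n\to A$ and $B_n\to B$. Replace $Z_n$ by $Z_n\cap(B_n-A_n)$. The union of a convergent sequence in $\mathcal C$ and its limit is compact, so the sets $Z_n$ now lie in one compact set. A subsequence converges to some $Z\in\mathcal Z$, and $B\subseteq A+Z$.

(ii) If $Z,Z'\in\mathcal Z$, then $\{0\}\preceq Z\preceq Z+Z'$. The other properties of a gain cone follow directly from (A1)–(A4). If $B\subseteq A+Z$ with $Z\in\mathcal Z$, then $A\preceq A+Z\preceq B$. Finally, if $A\preceq B$ and $b\in B$, then $A\preceq\{b\}$ by (A4), so $b\in A+K$ by (A5) and (A1).

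(iii) Such a subset is a limit of finite sets of rational convex combinations of points of $Z$. Each of these finite sets lies in $N^{-1}(Z+\dots+Z)$, with $N$ summands, for some $N$. ∎

We next describe interval topologies. Let $\preceq$ be a translation invariant preorder on $\mathcal C$ or on $\mathcal{LB}$ with ${\preceq^m}\subseteq{\preceq}\subseteq{\preceq^l}$. Write $A\prec B$ if $A+k\preceq B$ for some $k\in\operatorname{int}K$. As in [9, 12], the *interval topology* is generated by the sets $(A;B):=\{C:A\prec C\prec B\}$. With $\inf\emptyset=+\infty$, put
$$I(A,B):=\inf\{t\in\mathbb R:A\preceq B+te\},\qquad \rho(A,B):=\max\{I(A,B),I(B,A)\}.$$
For $\preceq^m$, the relation $\prec$ and the scalarizing function $I$ are those of [5, 12].

**Lemma 2** *We have $I>-\infty$, $I(A,A)=0$ and $I(A,C)\leqslant I(A,B)+I(B,C)$. Moreover, $A\prec B$ if and only if $I(A,B)<0$, and the extended pseudometric $\rho$ induces the interval topology.*

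*Proof* If $A\preceq B+te$, the same holds for all larger $t$, and $t\geqslant\inf\ell(A)-\inf\ell(B)$ for $\ell\in\Lambda$. This gives the first two assertions, and transitivity gives the third. The description of $\prec$ holds because each $k\in\operatorname{int}K$ satisfies $k-te\in K$ for some $t>0$. Intervals are therefore $\rho$-open. Conversely, the open $\rho$-ball with centre $A$ and radius $t$ is $(A-te;A+te)$. ∎

**Proposition 1** *Let $A$ be nonempty and bounded, and let $C$ be any set with $A-te\prec^mC\prec^mA+te$. Then $C$ is a translate of $A$.*

*Proof* There are $k,k'\in\operatorname{int}K$ with $A+te-k'\subseteq C\subseteq A-te+k$. Hence $A+(2te-k-k')\subseteq A$. Since $A$ is bounded, $k+k'=2te$, and both inclusions are equalities. ∎

***Remark* 2** Consequently, a map with nonempty bounded values on a connected domain that is $\tau$-continuous in the sense of [12] has the form $F(x)=A+f(x)$. Minimizing it with respect to $\preceq^m$ is the vector optimization problem with objective $f$.

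## 3 Representation of Admissible Relations

Fix an admissible relation $\preceq$ and put
$$\mathcal Z:=\{Z\in\mathcal C:\{0\}\preceq Z\},\qquad W:=\{w\in Y:\{0,w\}\in\mathcal Z\}.$$
Since $\{0,w+w'\}\subseteq\{0,w\}+\{0,w'\}$, the set $W$ is a convex cone contained in $K$. We shall use the implication
$$sG\preceq tG\ \text{ for some }0<s<t\quad\Longrightarrow\quad G\in\mathcal Z. \tag{2}$$
Indeed, scaling and transitivity give $(s/t)^nG\preceq G$ for all $n$, and (A3) applies.

As $\dim Y\geqslant2$, the set $Y\setminus\{0\}$ is connected. It is therefore not covered by the disjoint relatively closed sets $K\setminus\{0\}$ and $-K\setminus\{0\}$. Fix $p\notin K\cup(-K)$. Then $\operatorname{dist}(tp,K)\to\infty$ as $|t|\to\infty$.

The first lemma places copies of a comparison $A\preceq B$ at prescribed positions. When the copies are mutually incomparable, (A5) selects exactly one point from each.

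**Lemma 3** *Let $A\preceq B$ be finite sets and $r:=\max\{\|y\|:y\in B-A\}$. Let $b_1,\dots,b_n\in B$ and $q_1,\dots,q_n\in Y$.*

(i) *There is $D\subseteq\bigcup_j(q_j-b_j+A)$ with $|D|\leqslant n$ and $D\preceq\{q_1,\dots,q_n\}$.*

(ii) *If $\operatorname{dist}(q_i-q_j,K)>r$ for all $i\ne j$, then $D=\{q_1-g_1,\dots,q_n-g_n\}$, where $g_i\in b_i-A$ and $(q_i-D)\cap K=\{g_i\}$.*

*Proof* (i) Add $\{q_j-b_j:1\leqslant j\leqslant n\}$ to both sides of $A\preceq B$. The right side then contains every $q_j$. Apply (A4) and (A5).

(ii) If $d\in q_j-b_j+A$ and $i\neq j$, then $q_i-d$ is within distance $r$ of $q_i-q_j$, so $q_i-d\notin K$. By Lemma 1(ii), for each $i$ there is $d_i\in D$ with $g_i:=q_i-d_i\in K$. It follows that $d_i\in q_i-b_i+A$, and that $q_j-d_i\notin K$ for $j\ne i$. Thus $d_1,\dots,d_n$ are distinct and exhaust $D$. ∎

**Definition 3** A nonempty finite set $G\subseteq K$ is *forced* if there are finite sets $A\preceq B$ such that, for each $g\in G$, some $b\in B$ satisfies $(b-A)\cap K=\{g\}$.

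Nonempty subsets and positive multiples of forced sets are forced. Our aim is to show that forced sets belong to $\mathcal Z$.

**Lemma 4** *The following assertions hold:*

(i) *If $A\preceq B$ are finite, then $B\subseteq A+G$ for a forced set $G\subseteq B-A$.*

(ii) *If $\{g,g'\}$ is forced and $\operatorname{dist}(x,K\cup(-K))>\|g'-g\|$, then $\{0,x\}\preceq\{g,x+g'\}$.*

*Proof* (i) Write $B=\{b_1,\dots,b_n\}$ and apply Lemma 3(ii) with $q_j=jtp$ for large $t$. The comparison $D\preceq\{q_1,\dots,q_n\}$ shows that $G:=\{g_1,\dots,g_n\}$ is forced, and $b_i\in A+g_i$.

(ii) Let $A\preceq B$ and $b,b'\in B$ correspond to $g,g'$ as in Definition 3, and let $r$ be as in Lemma 3. Choose $N\in\mathbb N$ with
$$r/N<\operatorname{dist}(x,K\cup(-K))-\|g'-g\|.$$
For $1\leqslant i\leqslant N$, apply Lemma 3(ii) to $N^{-1}A\preceq N^{-1}B$, the points $b/N$ and $b'/N$, and the positions $q_1=ig/N$ and $q_2=x+ig'/N$. The vectors obtained must be $g/N$ and $g'/N$. Hence
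$$\Big\{\tfrac{i-1}{N}g,\ x+\tfrac{i-1}{N}g'\Big\}\preceq\Big\{\tfrac iNg,\ x+\tfrac iNg'\Big\}.$$
Transitivity completes the proof. ∎

The next lemma identifies the limits of forced pairs in which one vector vanishes.

**Lemma 5** *If the sets $\{g_n,g_n'\}$ are forced, $g_n\to0$ and $g'_n\to w$, then $w\in W$.*

*Proof* Suppose that $w\notin W$. Then $w\in K\setminus\{0\}$, so $w\notin-K$. For any fixed $a,u\in Y$ we have
$$\{0,a\}\not\preceq\{0,tw+u\}\quad\text{for all large }t, \tag{3}$$
since otherwise division by $t$ and (A3) would give $w\in W$. By (2) we also have
$$\{0,sw\}\not\preceq\{0,tw\}\quad\text{for }0<s<t. \tag{4}$$

Choose a multiple $x$ of $p$ with $\operatorname{dist}(x,K\cup(-K))>\|w\|$. Lemma 4(ii) and (A3) give $\{0,y\}\preceq\{0,y+w\}$ for $y=\pm x$. Let $v\in\{tw,tw+x\}$. Adding $\{0,v-w-y\}$ and using (A4), we obtain
$$\{0,\ y,\ v-w-y,\ v-w\}\preceq\{0,v\}.$$
By (A5), a subset of the left side with at most two points precedes $\{0,v\}$. By Lemma 1(ii), this subset meets $-K$. For large $t$, the only one of the four points that lies in $-K$ is $0$. Using (A4) if the subset is $\{0\}$, we conclude that
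$$\{0,a\}\preceq\{0,v\}\quad\text{for some }a\in\{y,\ v-w-y,\ v-w\}. \tag{5}$$

First take $v=tw$ and $y=-x$. The choices $a=-x$ and $a=(t-1)w$ are excluded by (3) and (4). Thus
$$\{0,(t-1)w+x\}\preceq\{0,tw\}\quad\text{for all large }t. \tag{6}$$
Next take $v=tw+x$ and $y=x$. The choice $a=x$ is excluded by (3). The choice $a=(t-1)w$, followed by (6) at $t+1$, would give $\{0,(t-1)w\}\preceq\{0,(t+1)w\}$, contrary to (4). So (5) yields
$$\{0,(t-1)w+x\}\preceq\{0,tw+x\}\quad\text{for all large }t.$$
For some fixed $t_0$ we therefore have $\{0,t_0w+x\}\preceq\{0,(t_0+n)w+x\}$ for every $n\in\mathbb N$. This contradicts (3). ∎

**Lemma 6** *Every forced set belongs to $\mathcal Z$.*

*Proof* Let $G$ be forced, and let $G_0=\{g_1,\dots,g_n\}$ list its distinct minimal elements for the partial order induced by $W$. Each $g\in G$ lies in $G_0+w_g$ for some $w_g\in W$. Hence $G\subseteq G_0+\sum_{g\in G}\{0,w_g\}$, and it suffices to prove that $G_0\in\mathcal Z$.

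Take finite sets $A\preceq B$ and points $b_i\in B$ with $(b_i-A)\cap K=\{g_i\}$. For an integer $N\geqslant2$, Lemma 3(i) with $q_j=Ng_j$ gives
$$D_N\subseteq\bigcup_j(Ng_j-b_j+A),\qquad |D_N|\leqslant n,\qquad D_N\preceq NG_0.$$
Apply Lemma 4(i) to the last comparison. We obtain points $d_1,\dots,d_n\in D_N$ such that $\{Ng_i-d_i:1\leqslant i\leqslant n\}$ is forced. Write
$$d_i=Ng_{\sigma(i)}-v_i\quad\text{with }v_i\in b_{\sigma(i)}-A.$$
There are finitely many possibilities for $(\sigma,v_1,\dots,v_n)$, so one of them occurs for infinitely many $N$. For these $N$, the set
$$\{g_i-g_{\sigma(i)}+v_i/N:1\leqslant i\leqslant n\} \tag{7}$$
is forced, and in particular lies in $K$.

Letting $N\to\infty$ gives $g_i-g_{\sigma(i)}\in K$ for all $i$. If $g_j$ is a $K$-minimal element of $G_0$, it follows that $\sigma(j)=j$, so the $j$th vector in (7) tends to $0$. Apply Lemma 5 to the $j$th and $i$th vectors. It gives $g_i-g_{\sigma(i)}\in W$ for every $i$, and so $\sigma(i)=i$ by the choice of $G_0$.

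Now (7) shows that $v_i\in(b_i-A)\cap K=\{g_i\}$. Thus $d_i=(N-1)g_i$. These $n$ points are distinct, so $D_N=(N-1)G_0$. We have proved that $(N-1)G_0\preceq NG_0$, and (2) gives $G_0\in\mathcal Z$. ∎

We can now prove the main result.

**Theorem 1** *Let $\dim Y\geqslant2$. A preorder $\preceq$ on $\mathcal C$ is admissible if and only if there is a gain cone $\mathcal Z$ such that*
$$A\preceq B\iff B\subseteq A+Z\ \text{ for some }Z\in\mathcal Z.$$
*The gain cone is unique and equals $\{Z\in\mathcal C:\{0\}\preceq Z\}$.*

*Proof* By Lemma 1, it remains to show that $A\preceq B$ implies $A\preceq_{\mathcal Z}B$ when $\preceq$ is admissible. Choose finite sets $B_n\subseteq B$ with $B_n\to B$. By (A4) and (A5), there are finite sets $A_n\subseteq A$ with $A_n\preceq B_n$. Lemmas 4(i) and 6 give $G_n\in\mathcal Z$ with $G_n\subseteq B-A$ and $B_n\subseteq A+G_n$. Since $B-A$ is compact, a subsequence of $(G_n)$ converges to some $Z\in\mathcal Z$. Then $B\subseteq A+Z$. ∎

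The following examples show that the dimension assumption is needed and that the bound in (A5) cannot be raised to $|B|+2$.

***Example* 1** Let $Y=\mathbb R$ and $K=\mathbb R_+$, and define $A\preceq B$ by $\operatorname{co}A\preceq^m\operatorname{co}B$. Conditions (A1)–(A4) hold. For (A5), take $A'=\{\min A\}$ if $|B|=1$ and $A'=\{\min A,\max A\}$ otherwise. Here $\mathcal Z$ consists of singletons, but $\{0,2\}\preceq\{0,1,2\}$. So the representation fails.

***Example* 2** Let $Y=\mathbb R^2$ and $K=\mathbb R^2_+$, and put $\omega(A):=\max_{a\in A}a_1-\min_{a\in A}a_1$. Define $A\preceq B$ by $A\preceq^lB$ and $\omega(A)\geqslant\omega(B)$. Then (A1)–(A4) hold, and (A5) holds with the bound $|B|+2$. The first coordinate is constant on each member of $\mathcal Z$. Since $\{0,2\}\times\{0\}\preceq\{0,1,2\}\times\{0\}$, the representation again fails.

We shall use a form of Rådström's cancellation law [19], which follows at once by separation: for $A,V\in\mathcal C$,
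$$A+y\subseteq A+V\quad\Longrightarrow\quad y\in\overline{\operatorname{co}}\,V. \tag{8}$$

**Corollary 1** *For an admissible relation $\preceq$ the following assertions hold:*

(i) *It is a partial order if and only if $W=\{0\}$.*

(ii) *It equals $\preceq^m$ if and only if no singleton precedes a set with two points.*

(iii) *It equals $\preceq^l$ if and only if $A\preceq B$ always implies $A\cup C\preceq B\cup C$.*

*Proof* (i) For $w\in W$ we have $\{0\}\preceq\{0,w\}\preceq\{0\}$, which proves necessity. Conversely, let $W=\{0\}$ and $A\preceq B\preceq A$. By Theorem 1, $B\subseteq A+Z$ and $A\subseteq B+Z'$ with $Z,Z'\in\mathcal Z$. By (8), $0\in\overline{\operatorname{co}}(Z+Z')$, so Lemma 1(iii) gives $Z+Z'\subseteq W$. As $K$ is pointed, $Z=Z'=\{0\}$, and $A=B$.

(ii) The condition says that $\mathcal Z$ consists of singletons.

(iii) The relation $\preceq^l$ has this property. Conversely, the property turns $\{0\}\preceq\{k\}$ into $\{0\}\preceq\{0,k\}$ for $k\in K$. Taking sums, subsets and limits, we find that every nonempty compact subset of $K$ is in $\mathcal Z$. ∎

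We now turn to $Y=\mathbb R^d$ and $K=\mathbb R^d_+$. For $\lambda\in[1,\infty]^d$, consider the gain cone
$$\mathcal Z^\lambda:=\Big\{Z\in\mathcal C: Z\subseteq K,\ \ \max_{z\in Z}z_i\leqslant\lambda_i\min_{z\in Z}z_i\ \text{ whenever }\lambda_i<\infty\Big\},$$
and let $\preceq^\lambda$ be its relation. Thus $A\preceq^\lambda B$ means that every outcome in $B$ can be replaced by one in $A$ that is at least as good, in such a way that the gains in criterion $i$ agree up to the factor $\lambda_i$.

**Theorem 2** *Let $d\geqslant2$ and $K=\mathbb R^d_+$. The admissible relations preserved by all diagonal matrices with positive diagonal entries are exactly the relations $\preceq^\lambda$, $\lambda\in[1,\infty]^d$, and these are distinct. Those also preserved by permutations of the coordinates are the ones with $\lambda_1=\dots=\lambda_d$. The common value $1$ gives $\preceq^m$, and $\infty$ gives $\preceq^l$.*

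*Proof* Each $\preceq^\lambda$ is admissible and preserved by these matrices. Conversely, let $\preceq$ have both properties. Its gain cone is closed, so it is also invariant under the projection $\pi_i$ onto the $i$th axis. Since $Z\subseteq\sum_i\pi_iZ$, Lemma 1(iii) shows that $Z\in\mathcal Z$ if and only if $\operatorname{co}\pi_iZ\in\mathcal Z$ for every $i$.

Let $e_i$ be the $i$th unit vector and put $\lambda_i:=\sup\{s\geqslant1:[1,s]e_i\in\mathcal Z\}$. Let $0\leqslant a\leqslant b$. If $\lambda_i<\infty$, the supremum is attained, and $[a,b]e_i\in\mathcal Z$ exactly when $b\leqslant\lambda_ia$. For $a=0<b$, this holds because $[0,b]$ contains $[b/s,b]$ for every $s\geqslant1$. If $\lambda_i=\infty$, then $[0,1]e_i=\lim_{s\to\infty}s^{-1}[1,s]e_i\in\mathcal Z$, so every $[a,b]e_i$ belongs to $\mathcal Z$.

Thus $\mathcal Z=\mathcal Z^\lambda$, and Theorem 1 gives ${\preceq}={\preceq^\lambda}$. The other assertions follow from the formula for $\lambda_i$ and the definition of $\mathcal Z^\lambda$. ∎

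***Remark* 3** Replacing $A\preceq B$ by $-B\preceq-A$ gives the corresponding results for relations of upper type, with the roles of $A$ and $B$ exchanged in (A4) and (A5). These relations have the form $A\subseteq B-Z$.

## 4 Interval Topologies and Scalarization

**Definition 4** An admissible relation is *stable* if $\{(A,B):A\prec B\}$ is open in $\mathcal C\times\mathcal C$ for the Hausdorff distance.

For partial orders, Theorem 6 will show that this is equivalent to upper convergence of the weak solution sets. We first express it through the gain cone and the scalarizing function.

**Theorem 3** *For an admissible relation the following conditions are equivalent:*

(a) *the relation is stable;*

(b) *for some $\delta>0$, every nonempty compact subset of $e+\delta\mathbb B$ belongs to $\mathcal Z$;*

(c) *$I$ is finite and Lipschitz on $\mathcal C\times\mathcal C$.*

*Proof* Openness at the pair $\{0\}\prec\{e\}$ shows that (a) implies (b). Assume (b), let $A\ne B$, and put $t:=h(A,B)/\delta$. Then $B+te\subseteq A+Z$, where
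$$Z:=(B+te-A)\cap t(e+\delta\mathbb B)\in\mathcal Z.$$
So $I\leqslant h/\delta$, and the triangle inequality in Lemma 2 gives (c). Finally, (c) implies (a) because $A\prec B$ means $I(A,B)<0$. ∎

We next construct stable partial orders for an arbitrary $K$. The construction works on the whole family $\mathcal{LB}$ considered in [9]. For $\varepsilon>0$, let $\mathcal G_\varepsilon$ consist of the nonempty bounded sets $Z$ with
$$Z\subseteq\varepsilon^{-1}(\operatorname{diam}Z)\,e+K.$$
Write $A\preceq_\varepsilon B$ if $B\subseteq A+Z$ for some $Z\in\mathcal G_\varepsilon$.

**Theorem 4** *The relation $\preceq_\varepsilon$ is a partial order on $\mathcal{LB}$, and its restriction to $\mathcal C$ is admissible and stable. If $K$ is normal, there are $\alpha,\beta>0$ such that*
$$\alpha\,h(A,B)\leqslant\rho(A,B)\leqslant\beta\,h(A,B)\quad\text{for all }A,B\in\mathcal{LB}.$$
*In that case the interval topology is the topology of the Hausdorff distance.*

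*Proof* The family $\mathcal G_\varepsilon$ has union $K$. It is closed under sums, positive multiples, nonempty subsets, closures and Hausdorff limits. Hence $\preceq_\varepsilon$ is a translation invariant preorder between $\preceq^m$ and $\preceq^l$. For compact $A$ and $B$ we may replace $Z$ by $\overline Z\cap(B-A)$. So the restriction to $\mathcal C$ is generated by the gain cone $\mathcal G_\varepsilon\cap\mathcal C$.

Put $\beta:=c+2/\varepsilon$ and let $r>h(A,B)$. By (1), $Z:=\beta re+r\mathbb B$ belongs to $\mathcal G_\varepsilon$, and $B+\beta re\subseteq A+Z$. Thus $\rho\leqslant\beta h$, and stability follows from Lemma 2.

Now let $t\geqslant0$, $B+te\subseteq A+Z$ and $A+te\subseteq B+Z'$, with $Z,Z'\in\mathcal G_\varepsilon$. Then $V:=Z+Z'\in\mathcal G_\varepsilon$ satisfies $A+2te\subseteq A+V$. Each $\ell\in\Lambda$ is bounded below on $A$, so
$$\varepsilon^{-1}\operatorname{diam}V\leqslant\inf\ell(V)\leqslant2t.$$
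It follows that $\sup\ell(V)\leqslant2t(1+c\varepsilon)$ for all $\ell\in\Lambda$. Every $z\in Z\cup Z'$ therefore satisfies
$$z\in K\quad\text{and}\quad 2t(1+c\varepsilon)e-z\in K.$$
For $t=0$ this gives $Z=Z'=\{0\}$, which proves antisymmetry. If $K$ is normal, it gives $h(A,B)\leqslant t\,(1+2\nu(1+c\varepsilon))\|e\|$. Letting $t$ decrease to $\rho(A,B)$, when the latter is finite, proves the lower estimate. ∎

In finite dimensions, Theorem 1 allows us to find the interval topology of every admissible partial order. For a linear subspace $L$, put $\mathbb B_L:=\mathbb B\cap L$ and
$$h_L(A,B):=\inf\{\|y\|+r:\ y\in Y,\ r\geqslant0,\ B+y\subseteq A+r\mathbb B_L,\ A\subseteq B+y+r\mathbb B_L\}.$$
This extended metric on $\mathcal C$ permits all translations, but changes of shape only along $L$. We have $h_L\geqslant h$ and $h_Y=h$.

**Theorem 5** *Let $2\leqslant\dim Y<\infty$, let $\preceq$ be an admissible partial order, and let $L$ be the linear span of $\bigcup_{Z\in\mathcal Z}(Z-Z)$. Then the following assertions hold:*

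(i) *There are $\alpha,\beta>0$ with $\alpha h_L\leqslant\rho\leqslant\beta h_L$.*

(ii) *The order is stable if and only if $L=Y$, and this holds if and only if its interval topology is the Hausdorff topology.*

(iii) *Every subspace $L$ arises from some admissible partial order, and different subspaces give different topologies. The subspace $\{0\}$ arises only from $\preceq^m$.*

*Proof* (i) Choose finitely many members of $\mathcal Z$ whose difference sets span $L$. The convex hull of their sum belongs to $\mathcal Z$ and has nonempty interior in a translate of $L$. After scaling we obtain $z_0+\mathbb B_L\in\mathcal Z$ for some $z_0$. If $B+y\subseteq A+r\mathbb B_L$ and $t:=c\|y+rz_0\|$, then
$$B+te\subseteq A+r(z_0+\mathbb B_L)+(te-y-rz_0).$$
The last vector is in $K$ by (1). So $I(A,B)\leqslant c(1+\|z_0\|)(\|y\|+r)$. Since $h_L$ is symmetric, the upper estimate follows.

For the lower estimate, we first note that there is $M$ with
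$$\|z'\|\leqslant M\|z\|\quad\text{whenever }\{z,z'\}\in\mathcal Z. \tag{9}$$
Otherwise, scaling and compactness of the unit sphere would give $\{0,w\}\in\mathcal Z$ with $\|w\|=1$, contrary to Corollary 1(i).

Let $t>\rho(A,B)$. By Theorem 1 and Lemma 1(iii), there are convex $Z,Z'\in\mathcal Z$ with $B+te\subseteq A+Z$ and $A+te\subseteq B+Z'$. By (8), $2te=z+z'$ for some $z\in Z$ and $z'\in Z'$. By (9), the set $Z+Z'$ has diameter at most $r:=4Mt\|e\|$, and hence so do $Z$ and $Z'$. For $y:=te-z=z'-te$ we get
$$B+y\subseteq A+(Z-z)\subseteq A+r\mathbb B_L,\qquad A\subseteq B+y+(Z'-z')\subseteq B+y+r\mathbb B_L.$$
Normality gives $\|y\|\leqslant(1+2\nu)t\|e\|$. Thus $h_L(A,B)\leqslant(1+2\nu+4M)\|e\|\,t$, as required.

(ii) By (i), $\{0,v/n\}$ converges to $\{0\}$ in the interval topology exactly when $v\in L$. So the topology determines $L$, and it is the Hausdorff topology exactly when $L=Y$. If $L=Y$, then $\rho\leqslant\beta h$, which gives stability. Conversely, condition (b) of Theorem 3 implies $L=Y$.

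(iii) The gain cone $\{Z\in\mathcal G_1\cap\mathcal C:Z-Z\subseteq L\}$ defines a partial order, because its relation is contained in that of $\mathcal G_1$. Its associated subspace is $L$. The remaining assertions follow from the proof of (ii) and Corollary 1(ii). ∎

From Corollary 1 and Theorems 3 and 5 we obtain the following description of the Pareto case.

**Corollary 2** *Let $d\geqslant2$ and $K=\mathbb R^d_+$. The relation $\preceq^\lambda$ is a partial order if and only if every $\lambda_i$ is finite. It is stable if and only if every $\lambda_i$ exceeds $1$. When both conditions hold, its interval topology is the Hausdorff topology.*

*In particular, among the admissible relations invariant under rescaling and permuting the criteria, $\preceq^m$ is the only unstable one and $\preceq^l$ is the only one that is not antisymmetric.*

***Remark* 4** Antisymmetry cannot be retained if invariance is demanded under nonlinear changes of scale. Suppose that an admissible relation is preserved whenever one increasing homeomorphism of $\mathbb R$ is applied to all coordinates. By (A3), it is then preserved by continuous nondecreasing maps. With $e=(1,\dots,1)$, we have $\{0,2,4\}e\preceq\{1,3,5\}e$. Maps whose values at $0,\dots,5$ are $(0,0,0,1,2,2)$ and $(0,0,1,2,2,2)$ show that $\{0,2\}e$ and $\{0,1,2\}e$ precede each other.

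## 5 Convergence and Continuity of Solution Sets

Let $\preceq$ be an admissible partial order and $X\ne\{0\}$ a real normed space. We consider the problem
$$\text{(P)}\qquad \text{Min } F(x)\quad\text{s.t. }x\in S,$$
where $S\subseteq X$ is nonempty and compact and $F:S\to\mathcal C$ is continuous. A point $x\in S$ is

- *efficient* if $u\in S$ and $F(u)\preceq F(x)$ imply $F(u)=F(x)$;
- *strict efficient* if $u\in S$ and $F(u)\preceq F(x)$ imply $u=x$;
- *weak efficient* if no $u\in S$ satisfies $F(u)\prec F(x)$.

These points form the sets $\operatorname{Eff}$, $\operatorname{SEff}$ and $\operatorname{WEff}$. In the image space, put $\operatorname{Min}:=\{F(x):x\in\operatorname{Eff}\}$ and $\operatorname{WMin}:=\{F(x):x\in\operatorname{WEff}\}$. For $R\in\mathcal C$, let $\operatorname{Sol}(R)$ be the set of minimizers of $I(F(\cdot),R)$ on $S$.

The family of values is compact and its lower sections are closed. By Zorn's lemma, every value is therefore preceded by a minimal one (cf. [20]).

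Let $(\mathrm P_n)$ be problems of the same kind with data $S_n$ and $F_n$, whose solution sets carry the index $n$. Denote the Painlevé–Kuratowski lower and upper limits, in $X$ or in $(\mathcal C,h)$, by $\operatorname{Li}$ and $\operatorname{Ls}$. We write $(\mathrm P_n)\to(\mathrm P)$ if

(a) the sets $S_n$ lie in one compact set and $\operatorname{Li}S_n=\operatorname{Ls}S_n=S$;

(b) $F_{n_k}(x_k)\to F(x)$ whenever $n_k\to\infty$, $x_k\in S_{n_k}$ and $x_k\to x$.

The proofs of (i) and (ii) below follow the usual arguments, as in [12, Theorems 2, 4 and 5]. The preceding sections identify the orders to which they apply under Hausdorff perturbations.

**Theorem 6** *For an admissible partial order the following assertions hold:*

(i) *If $(\mathrm P_n)\to(\mathrm P)$, then $\operatorname{Min}\subseteq\operatorname{Li}\operatorname{Min}_n$ and $\operatorname{SEff}\subseteq\operatorname{Li}\operatorname{Eff}_n$.*

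(ii) *If the order is stable and $(\mathrm P_n)\to(\mathrm P)$, then $\operatorname{Ls}\operatorname{WMin}_n\subseteq\operatorname{WMin}$ and $\operatorname{Ls}\operatorname{WEff}_n\subseteq\operatorname{WEff}$.*

(iii) *If the order is not stable, both inclusions in* (ii) *fail for some convergent sequence of problems with two feasible points.*

(iv) *If the order is stable, then $\operatorname{WEff}=\bigcup_{x\in S}\operatorname{Sol}(F(x))$. If also $(\mathrm P_n)\to(\mathrm P)$ and $R_n\to R$, then $\emptyset\ne\operatorname{Ls}\operatorname{Sol}_n(R_n)\subseteq\operatorname{Sol}(R)$.*

*Proof* (i) Let $x\in\operatorname{Eff}$ and choose $x_n\in S_n$ with $x_n\to x$. Take $u_n\in\operatorname{Eff}_n$ with $F_n(u_n)\preceq F_n(x_n)$. Every subsequence of $(u_n)$ has a further subsequence converging to some $u\in S$. By (A3), $F(u)\preceq F(x)$, so $F(u)=F(x)$. Hence $F_n(u_n)\to F(x)$. If $x\in\operatorname{SEff}$, then every such $u$ equals $x$, and $u_n\to x$.

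(ii) Let $x_k\in\operatorname{WEff}_{n_k}$ converge to $x$, and suppose that $F(u)\prec F(x)$ for some $u\in S$. Choose $u_k\in S_{n_k}$ with $u_k\to u$. Stability gives $F_{n_k}(u_k)\prec F_{n_k}(x_k)$ for large $k$, a contradiction. The inclusion in the image space follows by passing to a convergent subsequence of preimages.

(iii) There are $A\prec B$ and sequences $A_n\to A$, $B_n\to B$ with $A_n\not\prec B_n$. On a fixed set of two points, let $F_n$ take the values $A_n,B_n$ and let $F$ take the values $A,B$. The second point is weak efficient for every $(\mathrm P_n)$, whereas $B\notin\operatorname{WMin}$.

(iv) If $x\in\operatorname{WEff}$, then $I(F(u),F(x))\geqslant0=I(F(x),F(x))$ for all $u\in S$, so $x\in\operatorname{Sol}(F(x))$. If $F(u)\prec F(x)$, then Lemma 2 and the finiteness of $I$ give $I(F(u),R)<I(F(x),R)$ for every $R$. This proves the equality.

By Theorem 3 and (a), the sets $\operatorname{Sol}_n(R_n)$ are nonempty and lie in one compact set. Let $x_k\in\operatorname{Sol}_{n_k}(R_{n_k})$ converge to $x$. Given $u\in S$, choose $u_k\in S_{n_k}$ with $u_k\to u$. Passing to the limit in
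$$I(F_{n_k}(x_k),R_{n_k})\leqslant I(F_{n_k}(u_k),R_{n_k})$$
shows that $x\in\operatorname{Sol}(R)$. ∎

***Remark* 5** For an arbitrary partial order on $\mathcal C$, the first inclusion in (i) forces (A3). Indeed, let $A_n\preceq B_n$, $A_n\to A$ and $B_n\to B$, with $A\not\preceq B$. Then $B$ is minimal in $\{A,B\}$. The only minimal member of $\{A_n,B_n\}$ is $A_n$, which tends to $A\neq B$.

We next record the parametric form of Theorem 6.

**Corollary 3** *Let $U$ be a metric space. If the following conditions hold:*

(a) *$\preceq$ is a stable admissible partial order;*

(b) *$S:U\rightrightarrows X$ is upper and lower semicontinuous with nonempty compact values;*

(c) *$F:X\times U\to\mathcal C$ is continuous;*

*then the maps $\operatorname{WEff}$ and $\operatorname{WMin}$ are upper semicontinuous and $\operatorname{Min}$ is lower semicontinuous. The map $\operatorname{Eff}$ is lower semicontinuous at every $u$ with $\operatorname{Eff}(u)=\operatorname{SEff}(u)$.*

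*Proof* If $u_n\to u$, then $S(u)\cup\bigcup_nS(u_n)$ is compact and the corresponding problems converge. Their solution sets lie in fixed compact subsets of $X$ and $\mathcal C$. The inclusions in Theorem 6 therefore give the stated semicontinuity properties. ∎

We close by showing that stable orders approximate the minimal sets of the Minkowski difference order. The idea is analogous to Henig's use of dilated cones [21]. Let $\operatorname{Min}^\varepsilon$ and $\operatorname{Min}^m$ denote the minimal values of (P) for $\preceq_\varepsilon$ and $\preceq^m$.

**Theorem 7** *Every stable admissible relation contains $\preceq_\varepsilon$ on $\mathcal C$ for all small $\varepsilon>0$. For every problem* (P) *as above, the families $\operatorname{Min}^\varepsilon$ increase as $\varepsilon\downarrow0$, and their union is a dense subset of $\operatorname{Min}^m$.*

*Proof* Take $\delta$ from Theorem 3(b) and let $\varepsilon\leqslant\delta$. For $Z\in\mathcal G_\varepsilon\cap\mathcal C$, put $t:=\varepsilon^{-1}\operatorname{diam}Z$ and write one point of $Z$ as $te+k$ with $k\in K$. Then $Z-k\subseteq t(e+\delta\mathbb B)$, so $Z\in\mathcal Z$.

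The partial orders $\preceq_\varepsilon$ contain $\preceq^m$ and shrink as $\varepsilon\downarrow0$. This gives the monotonicity and the inclusion. Let $A\in\operatorname{Min}^m$, and choose $A_n\in\operatorname{Min}^{1/n}$ with $A\subseteq A_n+Z_n$, where $Z_n\in\mathcal G_{1/n}\cap\mathcal C$ and $Z_n\subseteq A-A_n$. By compactness, we may assume that $A_n$ converges to a value $A'$ of $F$ and that $Z_n$ converges. For $\ell\in\Lambda$ we have $\operatorname{diam}Z_n\leqslant n^{-1}\min\ell(Z_n)\to0$. The limit of $Z_n$ is thus a singleton in $K$, so $A'\preceq^mA$. Minimality gives $A'=A$. ∎

## 6 Conclusion

In dimension at least two, admissible relations on compact sets correspond to gain cones, as compatible vector preorders correspond to convex cones. Antisymmetry and stability can be read from the gain cone, and in finite dimensions so can the interval topology of an admissible partial order. For the Pareto cone, the Minkowski difference order and the lower set relation are the endpoints of the family of admissible relations invariant under rescaling and renumbering the criteria. Its intermediate members support the convergence, scalarization and continuity theory sought in [12] for compact problems under Hausdorff perturbations.

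The classification does not cover noncompact values, relations that convexify the values, or two-sided relations such as the set less relation, which violates (A4). Theorem 4 extends the construction of partial orders to lower bounded sets, but not to the entire power set.
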